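\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cvg}{\operatorname{cvg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bPhi}{\bar\Phi}

\title{The True Coverage of Extremal Depth Central Regions\\
for Transformed Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central region based on extremal depth (ED) is calibrated on the $n$ curves from which it is built. We study the probability that it contains a new curve, for monotone transformations of continuous Gaussian processes with positive variance on a compact domain. There are three main results: a) for stationary fields on $[0,1]^d$ with spectral density of order $(1+|\omega|)^{-d-2H}$, $0<H<1$, the ED region falls short of its nominal level $1-\alpha$ by an amount of exact order $n^{-H/(d+H)}$; b) whatever the covariance, the probability of extreme rank $k$ is at most $1/k$ times the probability of extreme rank $k$ or less; and c) whatever the covariance, a band of pointwise order statistics has coverage error $O(1/(n\gamma))$ once $n\gamma$ exceeds a multiple of $\log(1/\gamma)$. Here $\gamma$ is the pointwise tail probability of the population region of level $1-\alpha/2$. The constants in c) depend only on $\alpha$, and neither order can be improved over the class. Applications to Monte Carlo tests and confidence bands are given.

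\medskip\noindent\emph{Keywords:} data depth, central regions, extreme rank, global envelopes, simultaneous inference
\end{abstract}

\section{Introduction}

For scalar data, an interval between two order statistics covers a new observation with a known probability (Wilks, 1941). For curves, the corresponding regions are built from a notion of depth. One keeps the deepest curves of the sample and takes their envelope (L\'opez-Pintado and Romo, 2009; Sun and Genton, 2011). If the depth is an average over the domain, the envelope may contain many of the discarded curves, and its population version is unbounded (Nagy et al., 2024). Narisetty and Nair (2016) introduced extremal depth (ED) to obtain regions with the correct coverage. The same ordering was proposed by Myllym\"aki et al.\ (2017) for Monte Carlo tests. Under the name extreme rank length, it gives the default region in the software of Myllym\"aki and Mrkvi\v cka (2019).

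The coverage result of Narisetty and Nair refers to the distribution that defines the region. For a sample region, this is the empirical distribution. Prediction and resampling require coverage of a \emph{new} curve. Consistency of the depth function (Narisetty and Nair, 2016; Gijbels and Nagy, 2015) does not tell us how many curves are needed for this. Narisetty and Nair also observed that the actual level of their bands can approach the nominal level slowly, and left the matter open.

An older construction uses the pointwise order statistics of all the curves (Besag et al., 1995; Davison and Hinkley, 1997). It is calibrated by the extreme rank of each curve, and its known weakness is that many curves can share the critical rank. On a grid of $p$ points, the share of ties in a test with $n$ simulations is at most $2p/(n+1)$ (Mrkvi\v cka et al., 2017). This bound says nothing for fine grids or continuous curves, where advice on $n$ has come from simulation (Myllym\"aki et al., 2017). Breaking these ties was one reason for adopting the ED ordering.

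This paper studies both constructions for transformed Gaussian processes, the class for which Narisetty and Nair proved non-degeneracy. The findings are as follows.
\begin{itemize}
\item Ties obey a sharp finite-sample inequality that involves neither the domain nor the covariance.
\item The order-statistic band has coverage error $O(1/n)$ for every process in the class, however rough. The sample size it needs is controlled by one pointwise tail probability $\gamma$, and has worst-case order $\gamma^{-1}\log(1/\gamma)$.
\item For rough stationary fields, the ED region undercovers at a slower rate, which we determine without logarithmic loss. The rate is $n^{-1/3}$ in the baseline simulation model of Narisetty and Nair. Over the whole class, the coverage can be close to zero for large $n$, even with $\gamma$ bounded below.
\end{itemize}

Section 2 defines the two regions. Section 3 gives the inequality for extreme ranks, and Section 4 contains the results on coverage. Section 5 applies them to simultaneous inference. All proofs are in the Appendix.

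\section{Extreme Ranks and Central Regions}

\subsection{Extreme ranks}

Let $T$ be a compact metric space, possibly finite. Let $S=(X_1,\dots,X_n)$ be a sample of continuous functions on $T$, and let $X_0$ be an independent curve from the same distribution. To treat both tails together, put $\Theta=T\times\{-1,1\}$ and write $f(\theta)=\pm f(t)$ for $\theta=(t,\pm1)$. The \emph{extreme rank} of $f$ is
\begin{equation}\label{rank}
R(f;S)=1+\min_{\theta\in\Theta}\#\{i: X_i(\theta)\ge f(\theta)\}.
\end{equation}
Write $S_{-i}$ for the sample without $X_i$, and set $R_0=R(X_0;S)$ and $R_i=R(X_i;S_{-i})$. The set
\[
B_k=\{f:R(f;S)>k\}
\]
is the band between the $k$th smallest and the $k$th largest sample values at each point. In particular, $B_1$ is the envelope of the sample and $B_0$ is the whole space.

Throughout, a \emph{transformed Gaussian process} is $X(t)=h(t,Y(t))$, where $Y$ is a centered Gaussian process with continuous paths and positive variance, and $h$ is continuous and strictly increasing in its second argument. We normalize $Y$ to have unit variance and put $W=\max_t|Y(t)|$.

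\subsection{Definition of the regions}

Fix $\alpha\in(0,1)$ and a probability measure on $T$ with full support. ED compares curves first by the lowest pointwise depth that they take on a set of positive measure. Ties are broken by the measure of the set on which each depth level is taken. Then $ED(X_i,S)$ is the proportion of sample curves that are at least as extreme as $X_i$. The \emph{ED region} $\hat C$ is the envelope of the curves with $ED(X_i,S)>\alpha$.

For our processes, two sample curves agree only on a null set, and the minimum in \eqref{rank} is attained on an open set. So the lowest depth level of $X_i$ is $(2R_i-1)/n$, and
\begin{equation}\label{refine}
R_i<R_j\quad\Longrightarrow\quad X_i\text{ is strictly more extreme than }X_j .
\end{equation}
This is the only property of the ED ordering that we use. The results therefore hold for every ordering that refines the extreme rank.

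Let $m=\lfloor\alpha(n+1)\rfloor$, assume $m\ge2$, and let $\hat k$ be the $m$th smallest of $R_1,\dots,R_n$. The \emph{rank band} is $\hat B=B_{\hat k-1}$. Apart from the rounding convention, it is the band of Besag et al.\ (1995).

The \emph{coverage} of a region $A$ built from $S$ is $\cvg(A)=\PP[X_0\in A]$, the probability being over both $S$ and $X_0$. We write $\bPhi$ for the standard normal upper tail. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\section{The Distribution of the Extreme Rank and Its Properties}

Let $\pi_{n,k}=\PP[R_0\le k]=1-\cvg(B_k)$.

\begin{prop}\label{p1}
For every transformed Gaussian process and all $1\le k\le n$:
\begin{enumerate}
\item[(a)] $k\,\PP[R_0=k+1]\le\pi_{n,k}$. Hence $\pi_{n,k}/k$ is nonincreasing in $k$, and $\PP[R_0=k]\le\pi_{n,k}/k$.
\item[(b)] $n\,\pi_{n-1,k}\le(n+1)\,\pi_{n,k}$. That is, the expected number of sample curves of extreme rank at most $k$ is nondecreasing in the sample size.
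\item[(c)] $\Var\big(\PP[X_0\in B_k\mid S]\big)\le2\pi_{n,k}/k$.
\end{enumerate}
\end{prop}

\noindent{\bf Sharpness.} Equality holds in (a) when $T$ is one point and $2k<n$. At a rank $k\ge cn$, part (a) bounds the expected number of tied curves by $1/c$, even if the curves cross infinitely often.

\medskip\noindent{\bf Related results.} The population analogue of (a) is that the density of a Gaussian maximum, divided by the standard normal density, is nondecreasing (Ylvisaker, 1968; Chernozhukov et al., 2015). If $T$ is a sphere and $Y(t)=\langle G,t\rangle$ for a standard normal vector $G$, then $R_i/n$ is the sample halfspace depth. In that case, (b) with $k=1$ says that the expected number of vertices of a Gaussian polytope is nondecreasing in $n$ (Kabluchko and Th\"ale, 2018). Part (b) extends this to every depth level and every compact set of directions.

\medskip\noindent{\bf Role of the Gaussian assumption.} Let $X$ be, with equal probabilities, a sinusoid $\sin(2\pi t+\phi)$ on $[0,1]$ with uniform phase, or a constant uniform on $[-3,-2]\cup[2,3]$. All sinusoids in the sample have the same extreme rank, which is $n/4+O_P(\sqrt n)$. So (a) fails for this distribution when $n$ is large.

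\section{Coverage of Central Regions}

\subsection{The rank band}

The population ED regions of $Y$ have the form $\{f:\max|f|\le x\}$ (Narisetty and Nair, 2016, Corollary 1). Let $u$ be the $(1-\alpha/2)$-quantile of $W$, and put
\[
\gamma=\bPhi(u).
\]
Thus $\gamma$ is the probability of lying above the population region of level $1-\alpha/2$ at one given point. It is always positive. On a grid of $p$ points it is at least $\alpha/(4p)$, and it stays bounded below when a grid for a continuous process is refined.

\begin{prop}\label{p2}
There is a constant $C$, depending only on $\alpha$, such that for every transformed Gaussian process and every $n$ with $n\gamma\ge C\log(1/\gamma)$,
\[
\PP[R_0=\hat k]\le\frac{C}{n\gamma}
\qquad\text{and}\qquad
1-\alpha\le\cvg(\hat B)\le1-\alpha+\frac{C}{n\gamma}.
\]
\end{prop}

The lower bound on the coverage is the usual exchangeability argument of conformal prediction (Vovk et al., 2005); see Timans et al.\ (2023) for a related use of ranks. The content of the proposition lies in the upper bounds, which need no condition on smoothness, dimension or metric entropy. Both orders are the best possible over the class.

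\begin{prop}\label{p3}
(a) For every $\epsilon>0$ there is $c=c(\alpha,\epsilon)>0$, and there are Gaussian processes on compact domains with arbitrarily small $\gamma$, such that $\cvg(B_1)\le\epsilon$ whenever $n\gamma\le c\log(1/\gamma)$.

(b) There is a sequence of Gaussian vectors and sample sizes with $n\gamma/\log(1/\gamma)\to\infty$ along which $\cvg(\hat B)-(1-\alpha)\asymp1/(n\gamma)$.
\end{prop}

In case (a), every band within the range of the sample has coverage at most $\epsilon$. The logarithm therefore cannot be removed by a better choice of depth or of tie-breaking rule.

\subsection{The ED region}

\begin{condition}\label{spec}
$T=[0,1]^d$, and $Y$ is the restriction of a stationary field on $\RR^d$ whose spectral density satisfies $\varphi(\omega)\asymp(1+|\omega|)^{-d-2H}$ on $\RR^d$, for some $0<H<1$.
\end{condition}

The condition holds for Mat\'ern covariances of smoothness $H$. It also holds for $\exp(-|s-t|^{2H})$, whose spectral density is an isotropic stable density (Blumenthal and Getoor, 1960).

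\begin{prop}\label{p4}
For a transformed Gaussian process satisfying Condition \ref{spec}, and all large $n$,
\[
(1-\alpha)-\cvg(\hat C)\asymp n^{-H/(d+H)},
\]
with constants that depend on $\alpha$ and on the law of $Y$.
\end{prop}

Model 1 of Narisetty and Nair has $d=1$ and $H=1/2$, so the shortfall is of order $n^{-1/3}$. For the covariance in their Model 5, $H=1/20$ and the order is $n^{-1/21}$. Under Condition \ref{spec} the shortfall is always of larger order than $n^{-1/2}$.

The exponent can be understood as follows. A retained curve must stay inside the band over the whole domain. The probability that it does so and comes within $\epsilon$ of the edge at a given point is of order $\epsilon^{1+d/H}$. The envelope thus stops short of the edge by the amount $\epsilon$ for which $n\epsilon^{1+d/H}\approx1$. This is a persistence exponent, of the kind studied for fractional Brownian motion by Molchan (1999) and, with sharp asymptotics in the rough case, by M\"onch (2026). We need estimates near the maximum that hold in any dimension and uniformly over a drift. These are proved in the Appendix.

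\subsection{Comparison of the regions}

For each process satisfying Condition \ref{spec}, the rank band has error $O(1/n)$ and the ED region has error of order $n^{-H/(d+H)}$. In the worst case the difference is much larger.

\begin{prop}\label{p5}
There are $\gamma_0=\gamma_0(\alpha)>0$ and continuous unit-variance Gaussian processes $Y^{(n)}$ on $[0,1]$, all with $\gamma\ge\gamma_0$, such that for samples of size $n$ from $Y^{(n)}$,
\[
\cvg(\hat C)\to0\qquad\text{and}\qquad\cvg(\hat B)=1-\alpha+O(1/n).
\]
\end{prop}

\section{Simultaneous Inference}

\subsection{Monte Carlo tests}

Let $X_0$ be an observed curve and let $S$ be simulated under the null hypothesis. Denote by $R_0^+=R_0,R_1^+,\dots,R_n^+$ the extreme ranks in the pooled sample. The rank envelope test of Myllym\"aki et al.\ (2017) reports the interval with endpoints
\begin{equation}\label{pint}
p_-=\frac{\#\{0\le i\le n:R_i^+<R_0\}}{n+1},\qquad
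p_+=\frac{\#\{0\le i\le n:R_i^+\le R_0\}}{n+1}.
\end{equation}
If $\alpha(n+1)$ is an integer, the way ties are broken can affect the decision only when $p_-<\alpha<p_+$.

\begin{cor}\label{c1}
Suppose the null hypothesis is true, the assumptions of Proposition \ref{p2} hold, and $\alpha(n+1)$ is an integer. Then $\PP[p_-<\alpha<p_+]\le C/(n\gamma)$.
\end{cor}

\subsection{Regression}

Let $\hat\mu(t)=\langle l(t),y\rangle$, $t\in[0,1]$, be a linear smoother. Assume that the responses $y$ are independent and normal with a known common variance, and that $l$ is continuously differentiable and does not vanish. We can simulate copies of $X_0=\hat\mu-\EE\hat\mu$, and the band $\hat\mu-\hat B$ covers $\EE\hat\mu$ with probability $\cvg(\hat B)$.

Let $L\ge2$ bound the length of the path $l/|l|$. Rice's formula gives $\PP[W\ge x]\le(1+L/\pi)e^{-x^2/2}$, so $1/\gamma\le CL\sqrt{\log L}$. By Proposition \ref{p2}, the coverage error is at most $CL\sqrt{\log L}/n$ once $n\ge CL(\log L)^{3/2}$, with $C$ depending only on $\alpha$. This controls the Monte Carlo error only. The bias of $\hat\mu$ must be treated separately.

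\section{Concluding Remarks}

An ED region is made in two steps: the curves are ordered, and the envelope of the deepest ones is taken. For transformed Gaussian processes, ties in the first step cost $O(1/n)$. For rough fields the second step costs much more, because the discarded curves carry most of the information about where the edge of the band lies. When coverage of a new curve is the aim, the results favor drawing the band from the pointwise order statistics of the whole sample.

Several questions remain. Proposition \ref{p4} gives the order of the shortfall but not a limiting constant, and it does not cover differentiable fields. Processes whose variance vanishes somewhere, such as Brownian motion started at zero, lie outside our class. It would also be useful to know which other copulas satisfy Lemma \ref{gauss} below, since Proposition \ref{p1} uses no other property of the dependence.

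\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 411--420.

Besag, J., Green, P., Higdon, D. and Mengersen, K. (1995). Bayesian computation and stochastic systems. \emph{Statist. Sci.} 10, 3--41.

Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95, 263--273.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

Davison, A. C. and Hinkley, D. V. (1997). \emph{Bootstrap Methods and Their Application}. Cambridge University Press.

Efron, B. (1965). The convex hull of a random set of points. \emph{Biometrika} 52, 331--343.

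Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for functional data. \emph{J. Multivariate Anal.} 140, 259--282.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.

Kabluchko, Z. and Th\"ale, C. (2018). Monotonicity of expected $f$-vectors for projections of regular polytopes. \emph{Proc. Amer. Math. Soc.} 146, 1295--1303.

L\'opez-Pintado, S. and Romo, J. (2009). On the concept of depth for functional data. \emph{J. Amer. Statist. Assoc.} 104, 718--734.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.} 205, 97--111.

M\"onch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.

Mrkvi\v cka, T., Myllym\"aki, M. and Hahn, U. (2017). Multiple Monte Carlo testing, with applications in spatial point processes. \emph{Stat. Comput.} 27, 1239--1255.

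Myllym\"aki, M. and Mrkvi\v cka, T. (2019). GET: Global envelopes in R. arXiv:1911.06583.

Myllym\"aki, M., Mrkvi\v cka, T., Grabarnik, P., Seijo, H. and Hahn, U. (2017). Global envelope tests for spatial processes. \emph{J. R. Stat. Soc. B} 79, 381--404.

Nagy, S., Mrkvi\v cka, T. and El\'ias, A. (2024). Which depth to use to construct functional boxplots? arXiv:2409.18603.

Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and applications. \emph{J. Amer. Statist. Assoc.} 111, 1705--1714. arXiv:1511.00128.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\RR^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.

Sun, Y. and Genton, M. G. (2011). Functional boxplots. \emph{J. Comput. Graph. Statist.} 20, 316--334.

Timans, A., Straehle, C.-N., Sakmann, K., Naesseth, C. A. and Nalisnick, E. (2023). Max-rank: efficient multiple testing for conformal prediction. arXiv:2311.10900.

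Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.} 12, 91--96.

Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. \emph{Ann. Math. Statist.} 39, 261--262.
\par}

\section*{Appendix}

The map $h$ changes neither ranks nor membership in the regions, so we take $X_i=Y_i$.

For Propositions \ref{p1} and \ref{p2} and Corollary \ref{c1}, we may assume that $T$ is finite. To see this, take increasing finite subsets of $T$ with dense union. The minimum in \eqref{rank} is attained on an open set, so each rank computed on these subsets eventually equals the rank on $T$. All the inequalities then pass to the limit by dominated convergence. We keep the values of $u$ and $\gamma$ from the whole domain, so $\PP[W>u]\le\alpha/2$ on every subset. On a finite domain, almost surely no two curves share a value.

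\subsubsection*{Lemmas and proof for Proposition \ref{p1}:}

The use of outer normals in the next lemma goes back to Ball (1993) and Nazarov (2003).

\begin{lem}\label{gauss}
Let $(Y(\theta))_{\theta\in A}$ be a centered Gaussian vector with unit variances, with $A$ finite and nonempty. Put $U=\bPhi(Y)$. For $b\in(0,1)^A$ and $0<\lambda\le1$,
\begin{align}
\PP[U\le\lambda b\text{ everywhere}]&\le\lambda\,\PP[U\le b\text{ everywhere}],\label{all}\\
\PP[U\le\lambda b\text{ somewhere}]&\ge\lambda\,\PP[U\le b\text{ somewhere}].\label{some}
\end{align}
Inequality \eqref{some} holds for all $b\in(0,\infty)^A$.
\end{lem}

\begin{proof}
If some $b(\theta)\ge1$, the left side of \eqref{some} is at least $\lambda$. So let $b\in(0,1)^A$. By approximation we may assume that the covariance is nonsingular. Write $Y(\theta)=\langle G,v_\theta\rangle$, with $G$ standard normal and $v_\theta$ linearly independent unit vectors. Put $x_\theta=\bPhi^{-1}(\lambda b(\theta))$, and let $I(\lambda)$ and $J(\lambda)$ be the left sides of \eqref{all} and \eqref{some}.

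Let $O=\{g:\langle g,v_\theta\rangle\ge x_\theta\ \forall\theta\}$, with facets $F_\theta$, and let $E_\theta=\{z+sv_\theta:z\in F_\theta,\ s>0\}$. Differentiation gives
\[
\lambda I'(\lambda)=\sum_\theta\bPhi(x_\theta)\,\PP[G\in F_\theta\mid Y(\theta)=x_\theta]=\sum_\theta\PP[G\in E_\theta].
\]
For $g$ in the interior of $O$, choose $\theta$ to minimize $s=\langle g,v_\theta\rangle-x_\theta$. Then $g-sv_\theta\in F_\theta$, because $\langle v_\theta,v_{\theta'}\rangle\le1$. So the $E_\theta$ cover the interior of $O$, and $\lambda I'\ge I$.

The same formula holds for $\lambda J'(\lambda)$, with $F_\theta$ now the facets of $K=\{g:\langle g,v_\theta\rangle\le x_\theta\ \forall\theta\}$. For $z\in F_\theta$ and $s>0$, the point of $K$ nearest to $z+sv_\theta$ is $z$. So these sets $E_\theta$ are disjoint and lie outside $K$, and $\lambda J'\le J$. Hence $I(\lambda)/\lambda$ is nondecreasing and $J(\lambda)/\lambda$ is nonincreasing.
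\end{proof}

Fix $k$ and put $R_0^{(i)}=R(Y_0;S_{-i})$, so that $R_0^{(i)}\le R_0\le R_0^{(i)}+1$. Call $i$ \emph{pivotal} on the event
\[
P_i=\{R_0^{(i)}=k,\ R_0=k+1\}.
\]
If $R_0=k+1$, the $k$ curves counted at a minimizing $\theta$ in \eqref{rank} are all pivotal.

\begin{lem}\label{piv}
Let $g(S)$ and $g_i(S_{-i})$ take values in $[0,1]$, with $g_i\le g$ on $P_i$. Then
\[
\sum_{i=1}^n\EE[g_i;P_i]\le\EE[g;R_0\le k].
\]
\end{lem}

\begin{proof}
Put $U_i=\bPhi(Y_i)$, and let $a(\theta)$ be the $k$th smallest of $U_1(\theta),\dots,U_n(\theta)$. Then $R_0\le k$ if and only if $U_0<a$ somewhere. For $\lambda<1$ define
\[
E_\lambda=\{U_0\ge a\text{ everywhere},\ U_0<a/\lambda\text{ somewhere}\}.
\]
By \eqref{some}, applied to $U_0$ given $S$,
\[
\EE[g;E_\lambda]\le(\lambda^{-1}-1)\,\EE[g;R_0\le k].
\]

Let $A_i$ be the set of minimizers in the definition of $R_0^{(i)}$. It does not depend on $U_i$, and $P_i=\{R_0^{(i)}=k,\ U_i\le U_0\text{ on }A_i\}$. Let $P_{i,\lambda}$ be the part of $P_i$ on which $U_i>\lambda U_0$ somewhere on $A_i$. By \eqref{all}, applied to $U_i$ given all the other curves,
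\[
\EE[g_i;P_{i,\lambda}]\ge(1-\lambda)\,\EE[g_i;P_i].
\]

On $P_{i,\lambda}$ we have $R_0>k$, while at some $\theta$ fewer than $k$ sample values are at most $\lambda U_0(\theta)$. So $P_{i,\lambda}\subseteq E_\lambda$. Also, $P_{i,\lambda}$ requires $\lambda U_0(\theta)<U_i(\theta)\le U_0(\theta)$ for some $\theta$. Hence $\PP[P_{i,\lambda}\cap P_{j,\lambda}]\le|\Theta|^2(1-\lambda)^2$ for $i\ne j$. Therefore
\[
(1-\lambda)\sum_i\EE[g_i;P_i]\le\EE[g;E_\lambda]+n^2|\Theta|^2(1-\lambda)^2.
\]
Divide by $1-\lambda$ and let $\lambda\uparrow1$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p1}:} With $g=g_i=1$, Lemma \ref{piv} gives $\sum_i\PP[P_i]\le\pi_{n,k}$. The sum is at least $k\,\PP[R_0=k+1]$, which proves (a). It equals $n(\pi_{n-1,k}-\pi_{n,k})$, which proves (b).

For (c), put $Z=\PP[R_0\le k\mid S]$ and $Z_i=\PP[R_0^{(i)}\le k\mid S_{-i}]$. Take $g_i=\PP[R_0^{(i)}=k\mid S_{-i}]$ and $g=\PP[k\le R_0\le k+1\mid S]$. Then $Z_i-Z=\PP[P_i\mid S]\le g_i\le g$. The Efron--Stein inequality, Lemma \ref{piv} and (a) give
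\[
\Var Z\le\sum_i\EE(Z_i-Z)^2\le\sum_i\EE[g_i;P_i]\le\EE g\le2\pi_{n,k}/k.\tag*{$\square$}
\]

\subsubsection*{Lemma and proof for Proposition \ref{p2} \& Corollary \ref{c1}:}

\begin{lem}\label{small}
If $1\le k\le n\gamma/20$, then $\pi_{n,k}\le\alpha/2+2\log(e/\gamma)/k$.
\end{lem}

\begin{proof}
We begin with a comparison in the spirit of Gordon (1985), proved by the interpolation used in Chatterjee (2005). Write $S(\theta)=(Y_1(\theta),\dots,Y_n(\theta))$, and let $G$ be an independent standard normal vector in $\RR^n$. We claim that for every $L$-Lipschitz $\rho:\RR^n\to\RR$,
\begin{equation}\label{gordon}
\EE\max_\theta\{Y_0(\theta)-\rho(S(\theta))\}\le\sqrt{1+L^2}\;\EE W-\EE\rho(G).
\end{equation}
By mollifying, we may assume that $\rho$ is smooth with bounded derivatives. For $0\le s\le1$ and $\beta>0$, put
\[
Z_\theta=\sqrt{1+(1-s)L^2}\;Y_0(\theta)-\rho\big(\sqrt s\,S(\theta)+\sqrt{1-s}\,G\big),
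\qquad F=\beta^{-1}\log\sum_\theta e^{\beta Z_\theta}.
\]
Let $q_\theta=\partial F/\partial Z_\theta$, let $\nabla_\theta$ be the gradient of $\rho$ at its argument in $Z_\theta$, and let $r_{\theta\theta'}$ be the covariance of $Y$. Each coordinate of that argument has covariance $1-s(1-r_{\theta\theta'})$, which is constant in $s$ when $\theta=\theta'$. So second derivatives of $\rho$ do not appear in Gaussian integration by parts, and
\[
\frac{d}{ds}\EE F=\frac\beta2\,\EE\sum_{\theta,\theta'}q_\theta q_{\theta'}(1-r_{\theta\theta'})\big(\langle\nabla_\theta,\nabla_{\theta'}\rangle-L^2\big)\le0 .
\]
Comparing $s=1$ with $s=0$ and letting $\beta\to\infty$ proves \eqref{gordon}.

Now let $\rho(x)$ be the average of the $k$th through the $(2k-1)$th largest coordinates of $x$. Then $L^2=1/k$. Let $M$ be the maximum on the left of \eqref{gordon}, let $\tau$ maximize $Y_0$ over $\Theta$, and put $M_0=Y_0(\tau)-\rho(S(\tau))$. The vector $S(\tau)$ is standard normal. So $M\ge M_0$ and $\EE(M-M_0)\le\EE W/(2k)$. The median of $W$ is at most $u$, and $\Var W\le1$ by the Gaussian Poincar\'e inequality. Hence $\EE W\le1+u$.

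Put $\eta=1/(1+u)$. If $R_0\le k$, then $M>0$, so one of the events
\[
\{Y_0(\tau)>u\},\qquad\{M-M_0>\eta\},\qquad\{\rho(S(\tau))\le u+\eta\}
\]
occurs. The first has probability at most $\alpha/2$, and the second at most $(1+u)^2/(2k)$. The normal hazard rate at $x\ge0$ is at most $1+x$, so $\bPhi(u+\eta)\ge e^{-3/2}\gamma\ge\gamma/5$. Thus the number of coordinates of $S(\tau)$ above $u+\eta$ is binomial with mean at least $4k$. On the third event this number is below $2k$, which has probability at most $1/k$ by Chebyshev's inequality. Finally, $1+(1+u)^2/2\le2+u^2\le2\log(e/\gamma)$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p2} and Corollary \ref{c1}:} Put $\delta=\PP[R_0=\hat k]$ and $\alpha'=m/(n+1)$. Constants depend only on $\alpha$.

\emph{Step 1: exchangeability.} Recall \eqref{pint}. Since $R_i^+\ge R_i$, the event $R_0<\hat k$ implies $p_+\le\alpha'$. Next, suppose $R_i<R_0$. At a point where $R_i$ is attained, $Y_0$ lies below $Y_i$, since otherwise $R_0\le R_i$. So $R_i^+=R_i$. It follows that $R_0>\hat k$ implies $p_-\ge\alpha'$. By exchangeability,
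\[
\PP[R_0<\hat k]\le\alpha',\qquad\PP[R_0>\hat k]\le1-\alpha'.
\]
As $\cvg(\hat B)=\PP[R_0\ge\hat k]$, we get $1-\alpha'\le\cvg(\hat B)\le1-\alpha'+\delta$. Also, $p_-<\alpha'<p_+$ implies $R_0=\hat k$. Both results thus follow from $\delta\le C/(n\gamma)$.

\emph{Step 2: ties at the random rank.} Let $\kappa_i$ be the $(m-1)$th smallest of $(R_j)_{j\ge1,\,j\ne i}$. Let $\hat k_i$ be the $(m-1)$th smallest extreme rank computed within $S_{-i}$. Then $\hat k_i\le\kappa_i\le\hat k_i+1$. Fix $k$. On $P_i$ we have $R_i\le k$, as is seen at any point of $A_i$. Hence, on $P_i$:
\begin{itemize}
\item if $\hat k=k+1$, then $\kappa_i=k+1$, and so $k\le\hat k_i\le k+1$;
\item if $k\le\hat k_i\le k+1$, then $\kappa_i\ge R_i$, and so $\hat k=\kappa_i\in[k,k+2]$.
\end{itemize}
Apply Lemma \ref{piv} with $g_i=1\{k\le\hat k_i\le k+1\}$ and $g=1\{k\le\hat k\le k+2\}$. This gives
\[
k\,\PP[R_0=\hat k=k+1]\le\PP[R_0\le k\le\hat k\le k+2].
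\]
Summing over $k$, we obtain $\EE[\hat k-1;R_0=\hat k]\le\delta+3\PP[R_0<\hat k]\le\delta+3\alpha$. So $\delta\le\PP[\hat k\le k]+(2\delta+3\alpha)/k$ for every $k$. For $k\ge4$ this yields
\begin{equation}\label{tie}
\delta\le2\,\PP[\hat k\le k]+6\alpha/k.
\end{equation}

\emph{Step 3: the critical rank is large.} Take $k=\lfloor\lfloor n/2\rfloor\gamma/20\rfloor$. If the constant in the assumption is large, then $k\ge4$, $2\log(e/\gamma)/k\le\alpha/8$ and $m>7\alpha n/8$. Split $S$ into two halves. Given one half, let $Z$ be the probability that a new curve has extreme rank at most $k$ relative to it. Lemma \ref{small} gives $\EE Z\le5\alpha/8$. Proposition \ref{p1}(c) then gives $\PP[Z>3\alpha/4]\le C/k$.

The number of curves in the other half that have extreme rank at most $k$ relative to the first half is conditionally binomial with success probability $Z$. So their proportion is at most $7\alpha/8$, except with probability $C/k+C/n$. Deleting curves can only lower a rank, so these curves include all those in their half with $R_i\le k$. Using both halves, we get $\#\{i\ge1:R_i\le k\}<m$ except with probability $C/k$. Thus $\PP[\hat k\le k]\le C/k$, and \eqref{tie} completes the proof. \qed

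\subsubsection*{Proof of Proposition \ref{p3}:}

(a) On $T=\{1,\dots,p\}\times\mathbb S^{D-1}$, with $D>b^2$, define
\begin{equation}\label{ex}
Y(j,v)=\sqrt{1-b^2/D}\;Z(j)+b\,\langle G,v\rangle/\sqrt D,
\end{equation}
where $Z\in\RR^p$ and $G\in\RR^D$ are independent standard normal vectors. Let $D\to\infty$ with $p$, $b$ and $n$ fixed. Then $W\to\max_j|Z(j)|+b$ in probability. The Gram matrix of $G_0/\sqrt D,\dots,G_n/\sqrt D$ tends to the identity. Hence the solid ellipsoid
\[
\mathcal E=\big\{(b\langle G_i,v\rangle/\sqrt D)_{0\le i\le n}:|v|=1\big\}
\]
converges to the ball of radius $b$ in $\RR^{n+1}$.

Choose $b$ by $\bPhi(b)=1/p$. The variables $b(\max_j|Z(j)|-b)$ are tight as $p\to\infty$. So there is $A\ge1$ such that they lie in $[-A,A]$ with probability at least $1-\min(\epsilon/3,\alpha/4)$. For large $p$, and then large $D$, it follows that $|u-2b|\le2A/b$. Thus $\gamma\asymp\bPhi(2b)$ and $\log(1/\gamma)\asymp b^2$. Since $\cvg(B_1)$ increases with $n$, it is enough to treat $n=\lfloor c'b^2/\bPhi(2b)\rfloor$ for a small constant $c'$. This value does not depend on $D$.

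Choose $j$ and a sign to maximize $z_0=\pm Z_0(j)$, and put $z_i=\pm Z_i(j)$ with the same choice. Then $z_1,\dots,z_n$ are independent standard normal variables. Define
\[
y=2b-2A/b,\qquad x_0=b-A/(2b),\qquad x_i=-(z_i-y)_+\quad(i\ge1).
\]
We have $\EE\sum_{i\ge1}x_i^2\le2n\bPhi(y)/y^2\le C_Ac'$. For small $c'$, with probability at least $1-2\epsilon/3$, both $\sum_{i\ge1}x_i^2<1/2$ and $z_0\ge b-A/b$ hold. On this event, for large $b$,
\[
|x|^2<b^2-A+A^2/(4b^2)+1/2<b^2-1/4,\qquad z_0+x_0\ge y+A/(2b),\qquad z_i+x_i\le y\quad(i\ge1).
\]
For large $D$, outside a further event of probability $\epsilon/3$, we therefore have $x\in\mathcal E$, and $Y_0$ is strictly more extreme than all sample curves at the corresponding point. So $\PP[R_0=1]\ge1-\epsilon$.

(b) Let $Y$ have $p$ independent coordinates, with $p\to\infty$. Then $\gamma\asymp1/p$, and $\PP[R_0>j]=q(j)$ for $j\le n/2$, where $q(x)=(1-2x/(n+1))^p$. Put $k=\lfloor p^{1/4}\rfloor$ and choose $n$ so that $q(k+1/2)=1-\alpha+O(1/n)$. Then $n\asymp kp$ and $n\gamma\asymp k$. Both $q(k)-(1-\alpha)$ and $(1-\alpha)-q(k+1)$ are of order $1/k$.

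For $j=k,k+1$, the count $\#\{i\ge1:R_i>j\}$ has mean $n(1-2j/n)^p=nq(j)+O(1)$. Its variance is at most $n$, since the indicators are negatively correlated. By Chebyshev's inequality, $\hat k=k+1$ except with probability $O(n/p^2)=o(1/k)$. So $\cvg(\hat B)=q(k)+o(1/k)$. \qed

\subsubsection*{Lemmas and proof for Proposition \ref{p4}:}

Assume Condition \ref{spec}. Constants may now depend on $\alpha$ and on the law of $Y$. The upper bound on $\varphi$ gives $\EE(Y(s)-Y(t))^2\le C|s-t|^{2H}$.

The lower bound on $\varphi$ lets us split off independent bumps. For dyadic $\ell\le1$, let $\mathcal Q_\ell$ be the closed dyadic cubes of side $\ell$ in $T$. Divide them into at most $3^d$ classes, so that the tripled cubes within a class have disjoint interiors. Let $\psi_Q$ be rescaled translates of one smooth function with values in $[0,1]$, equal to one on $Q$ and supported inside the tripled cube. For $g=\sum c_Q\psi_Q$, summed over one class, the squared Cameron--Martin norm of $g$ is at most
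\[
C\int|\hat g(\omega)|^2(1+|\omega|)^{d+2H}d\omega
\le C\ell^{-d-2H}\int|\hat g(\omega)|^2(1+|\ell\omega|^{2d+2})\,d\omega
\le C\ell^{-2H}\sum c_Q^2 .
\]
The last step uses Plancherel's identity and the disjoint supports. So for a small constant $c_0\le1$, the kernel $\Cov(Y(s),Y(t))-c_0^2\ell^{2H}\sum\psi_Q(s)\psi_Q(t)$ is nonnegative definite. For each class we may therefore write
\begin{equation}\label{bump}
Y=Y'+c_0\ell^H\sum_Q\xi_Q\psi_Q ,
\end{equation}
with independent standard normal $\xi_Q$ that are independent of $Y'$. Taking $\ell=1$ gives
\begin{equation}\label{const}
Y=Y'+c_0\xi\quad\text{on }T.
\end{equation}
The Cameron--Martin space contains all smooth functions of compact support, so $Y$ has full support in $C(T)$.

Fix a continuous function $a$ on $T$. Call $Q\in\mathcal Q_\ell$ \emph{$x$-near} if $\max_Q(Y-a)\ge\max_T(Y-a)-x\ell^H$. Let $N(\ell,x)$ be the expected number of $x$-near cubes.

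\begin{lem}\label{near}
$N(\ell,x)\le Cx^{d/H}$ for all $x\ge1$, with $C$ independent of $\ell$ and $a$.
\end{lem}

\begin{proof}
We first record a resampling inequality. Let $\zeta$ be standard normal and jointly Gaussian with $Y$, and suppose that $g(t)=\Cov(Y(t),\zeta)$ satisfies $|g|\le\ell^H$. Let $\zeta'$ be an independent standard normal variable. Then $\tilde Y=Y+(\zeta'-\zeta)g$ has the law of $Y$ and is independent of $\zeta$. If $Q$ is $1$-near for $Y$, $|\zeta|<y+1$ and $|\zeta'|\le1$, then $Q$ is $(2y+5)$-near for $\tilde Y$. As $\PP[|\zeta'|\le1]>2/3$, we get, for $y\ge0$,
\begin{equation}\label{resample}
\PP[Q\text{ is $1$-near},\ y\le|\zeta|<y+1]\le3\bPhi(y)\,\PP[Q\text{ is $(2y+5)$-near}].
\end{equation}

Fix a dyadic $\ell_0$ and let $N^*=\max_{\ell_0\le\ell\le1}N(\ell,1)$, so that $1\le N^*<\infty$. For $\ell\ge\ell_0$ and $x\ge1$,
\begin{equation}\label{coarse}
N(\ell,x)\le2^dx^{d/H}N^*.
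\end{equation}
Indeed, let $\ell'$ be the least power of two that is at least $x^{1/H}\ell$. If $\ell'\le1$, every $x$-near cube of side $\ell$ lies in a $1$-near cube of side $\ell'$. If $\ell'>1$, there are fewer than $x^{d/H}$ cubes in all.

Now use \eqref{bump} for one class, and fix an integer $K$. Suppose that $Q$ is $1$-near and $|\xi_Q|<K$. Adding $2/c_0$ to $\xi_Q$ makes the maximum of $Y-a$ over $Q$ strictly larger than that over every other cube of the class. This shift changes the density of $\xi_Q$ by a factor of at most $C_K$. Only one cube of the class can be the strict winner, so
\[
\sum_{Q\text{ in the class}}\PP[Q\text{ is $1$-near},\ |\xi_Q|<K]\le C_K.
\]
For $|\xi_Q|\ge K$, use \eqref{resample} with $\zeta=\xi_Q$, followed by \eqref{coarse}. Summing over the classes,
\[
N(\ell,1)\le3^dC_K+3\cdot2^dN^*\sum_{y=K}^\infty\bPhi(y)(2y+5)^{d/H}.
\]
Choose $K$ so that the last term is at most $N^*/2$. Then $N^*\le2\cdot3^dC_K$, whatever $\ell_0$ and $a$ are, and \eqref{coarse} gives the claim.
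\end{proof}

For each $t\in T$, choose nested cubes $Q_\ell(t)\in\mathcal Q_\ell$ containing $t$ by a fixed rule.

\begin{lem}\label{osc}
Let $\tau$ be the lexicographically first maximizer of $Y-a$. The expected oscillation of $Y$ on $Q_\ell(\tau)$ is at most $C\ell^H$, with $C$ independent of $\ell$ and $a$.
\end{lem}

\begin{proof}
Suppose that $\Lambda_Q$, $Q\in\mathcal Q_\ell$, are linear functionals of $Y$ with $\Var\Lambda_Q\le s^2$ and $|\Cov(Y(t),\Lambda_Q)|\le s\ell^H$ for all $t$. Add independent Gaussian noise to $\Lambda_Q/s$ to obtain a standard normal variable $\zeta$. Jensen's inequality, \eqref{resample} and Lemma \ref{near} give, for $q\ge1$,
\begin{equation}\label{mom}
\EE|\Lambda_{Q_\ell(\tau)}|^q\le\sum_Q\EE[|\Lambda_Q|^q;Q\text{ is $1$-near}]
\le3s^q\sum_{y=0}^\infty(y+1)^q\bPhi(y)N(\ell,2y+5)\le C_qs^q.
\end{equation}

Write $Q=t_Q+[0,\ell]^d$. Let $g_Q$ be the vector with entries $\{Y(t_Q+\ell e_j)-Y(t_Q)\}/\ell$, and put
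\[
V_Q(v)=\ell^{-H}\{Y(t_Q+\ell v)-Y(t_Q)-\ell\langle g_Q,v\rangle\},\qquad v\in[0,1]^d.
\]
Take $\Lambda_Q=V_Q(v)-V_Q(v')$. Its standard deviation is at most $C|v-v'|^H$. To bound its covariance with $Y$, let
\[
\chi_z(v)=e^{i\langle z,v\rangle}-1-\sum_jv_j(e^{iz_j}-1).
\]
Then $|\chi_z(v)-\chi_z(v')|\le C\min(|z|^2,|z|^H)|v-v'|^H$. For $|z|\le1$ this holds because the gradient is $O(|z|^2)$. For $|z|>1$ it follows from $|e^{ix}-1|\le2|x|^H$. Since $0<H<1$,
\[
|\Cov(Y(t),\Lambda_Q)|\le C\ell^{-H}|v-v'|^H\int\frac{\min(|\ell\omega|^2,|\ell\omega|^H)}{|\omega|^{d+2H}}\,d\omega\le C\ell^H|v-v'|^H.
\]
So \eqref{mom} applies with $s=C|v-v'|^H$. As $V_Q(0)=0$, Kolmogorov's continuity criterion with $q>d/H$ gives $\EE\sup_v|V_{Q_\ell(\tau)}(v)|\le C$.

If $Q^*$ is the parent of $Q\in\mathcal Q_\ell$, then $|g_Q-g_{Q^*}|\le C\ell^{H-1}\sup|V_{Q^*}|$. Summing over the dyadic scales from $1$ down to $\ell$ gives $\EE|g_{Q_\ell(\tau)}|\le C\ell^{H-1}$. The oscillation of $Y$ on $Q$ is at most $2\ell^H\sup|V_Q|+\sqrt d\,\ell|g_Q|$, and the claim follows.
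\end{proof}

\noindent{\bf Proof of Proposition \ref{p4}:} Let $w>0$ be the $(1-\alpha)$-quantile of $W$, let $W_i=\max|Y_i|$, and put $T'=[1/4,3/4]^d$. All estimates below are uniform in $x\in[w/2,2w]$.

\emph{Step 1: the law of $W$.} For $0<\epsilon\le w/2$,
\begin{equation}\label{dens}
c\epsilon\le\PP\big[W\le x,\ \max_{T'}Y>x-\epsilon\big]\le\PP[x-\epsilon<W\le x]\le C\epsilon.
\end{equation}
The upper bound follows from \eqref{const}, applied to $\max Y$ and $\min Y$. For the lower bound, consider the event that $Y'$ attains its maximum only in $T'$, has oscillation less than $w/2$, and satisfies $\max|Y'|\le K$. The first two requirements are the same for $Y$ and $Y'$. So the event has positive probability for large $K$, by the full support of $Y$. On this event, $\max Y\in(x-\epsilon,x]$ implies $W\le x$, and it occurs when $\xi$ lies in an interval of length $\epsilon/c_0$ within a bounded range. This proves \eqref{dens}. In particular, $\PP[W\le w]=1-\alpha$.

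\emph{Step 2: trimming by $W$.} Put $\delta_n=\sqrt{\log n/n}$. With probability at least $1-C/n$, the empirical distribution functions of the $W_i$, and of the $Y_i(\theta)$ for every $\theta$, are uniformly within $C\delta_n$ of their expectations. To see this, note that the $(H/2)$-H\"older seminorm of $Y$ has a finite second moment. So with probability $1-C/n$ it is at most $n$ for all sample curves. It is then enough to apply the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound on a grid of mesh $n^{-4/H}$.

On this event, $|R_i/n-\bPhi(W_i)|\le C\delta_n$ for all $i\ge1$. Take a large constant $K$. If $W_i>w+2K\delta_n$, then $R_i<R_j$ whenever $W_j\le w+K\delta_n$. By \eqref{dens} there are more than $(1-\alpha)n$ such $j$, so $ED(Y_i,S)\le\alpha$ by \eqref{refine}. In the same way, $W_i\le w-2K\delta_n$ implies $ED(Y_i,S)>\alpha$.

Let $E(x)$ be the envelope of the sample curves with $W_i\le x$. We have shown that $E(w-2K\delta_n)\subseteq\hat C\subseteq E(w+2K\delta_n)$ with probability at least $1-C/n$. Moreover,
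\[
\cvg(E(x))=\PP[W\le x]-\Delta(x),\qquad\Delta(x)=\PP[W_0\le x,\ Y_0\notin E(x)].
\]
Since $H/(d+H)<1/2$, we have $\delta_n=o(n^{-H/(d+H)})$. By \eqref{dens}, it remains to prove that $\Delta(x)\asymp n^{-H/(d+H)}$.

\emph{Step 3: the upper bound.} We count exposed curves, as in Efron (1965). Among $Y_0,\dots,Y_n$, call a curve \emph{kept} if $W_i\le x$. If some curve other than $Y_i$ is kept, let $a_i$ be the pointwise maximum of the other kept curves. Let $\tau_i$ be the first maximizer of $Y_i-a_i$, let $M_i$ be the maximum, and let $o_i$ be the oscillation of $Y_i$ on $Q_\ell(\tau_i)$. Call $i$ \emph{prominent} if it is kept and $M_i>o_i$.

If two kept curves $i\ne j$ have $Q_\ell(\tau_i)=Q_\ell(\tau_j)$, then
\[
M_i+M_j\le\{Y_i(\tau_i)-Y_j(\tau_i)\}+\{Y_j(\tau_j)-Y_i(\tau_j)\}\le o_i+o_j,
\]
so they are not both prominent. Hence at most $\ell^{-d}$ curves are prominent. By exchangeability, curve $0$ is prominent with probability at most $\ell^{-d}/(n+1)$.

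Next, condition on $S$ and decompose $Y_0$ by \eqref{const}. The variable $\xi$ shifts $M_0$ and leaves $o_0$ unchanged. So Lemma \ref{osc} gives $\PP[0<M_0\le o_0]\le C\,\EE o_0\le C\ell^H$. The lower edge is treated in the same way, and the probability that no sample curve is kept is exponentially small. Thus
\[
\Delta(x)\le2\ell^{-d}/n+C\ell^H+e^{-cn}.
\]
Take $\ell\asymp n^{-1/(d+H)}$.

\emph{Step 4: the lower bound.} Let $t\in T'$ and $J=[0,1/4]^d$. For $s\in J$ we have $t-s+J\subseteq T$, so stationarity gives
\[
\PP[\max_TY-Y(t)\le\epsilon]\le\PP[\max_JY-Y(s)\le\epsilon].
\]
Average over $s\in J$. Apply Lemma \ref{near} to the field $Y(\cdot/4)$, which also satisfies Condition \ref{spec}, with $a=0$ and $\epsilon^{1/H}\le\ell<2\epsilon^{1/H}$. For small $\epsilon$, the average is at most $\ell^dN(\ell,1)\le C\epsilon^{d/H}$. The event on the left does not involve $\xi$ in \eqref{const}. Therefore
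\[
\PP[W\le x,\ Y(t)>x-\epsilon]\le C\epsilon^{1+d/H}\qquad(t\in T').
\]
Take $\epsilon=c_1n^{-H/(d+H)}$, with $c_1$ so small that the right side is at most $1/(2n)$. By \eqref{dens}, with probability at least $c\epsilon$ we have $W_0\le x$ and $Y_0(t)>x-\epsilon$ at some $t\in T'$. Given such a $Y_0$, with probability at least $1/2$ no kept sample curve exceeds $x-\epsilon$ at that $t$. Hence $\Delta(x)\ge c\epsilon/2$. \qed

\subsubsection*{Proof of Proposition \ref{p5}:}

Use \eqref{ex} with $p=1$ and $b=z+5$, where $2\bPhi(z)=\alpha$. Composing with a continuous map of $[0,1]$ onto the sphere gives a process on $[0,1]$ with the same extreme ranks and the same $W$. As $D\to\infty$, $\gamma$ tends to a positive limit that depends only on $\alpha$. Proposition \ref{p2} then gives the claim for $\hat B$.

Let $N_\pm(y)=\#\{j\ge1:\pm Z_j\ge y\}$. For fixed $n$, with probability tending to one as $D\to\infty$, all sample curves satisfy
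\[
\min_\pm N_\pm(|Z_i|+b+1)-5b^2\le R_i\le1+\max_\pm N_\pm(|Z_i|+b-1).
\]
The upper bound comes from the point $v=\pm G_i/|G_i|$. The lower bound holds because $\max|Y_i|\to|Z_i|+b$, and each vector in $\mathcal E$ has at most $5b^2$ entries larger than $1/2$ in absolute value.

Let $n\to\infty$, with $D=D(n)$ growing fast enough. By the Glivenko--Cantelli theorem, with probability tending to one, every curve with $|Z_i|\ge z+4$ has a smaller extreme rank than every curve with $|Z_j|\le z+1$, and there are more than $(1-\alpha)n$ curves of the second kind. By \eqref{refine}, all the curves that form $\hat C$ then have $|Z_i|<z+4$. At $v=\operatorname{sign}(Z_0)G_0/|G_0|$, these curves are at most $z+4+o_P(1)$ in absolute value, while $|Y_0(v)|\ge z+5-o_P(1)$. So $\cvg(\hat C)\to0$. \qed

\end{document}
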